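# Masking the Padding is Key to Length Generalization with Deep Relative Positional Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative positional encoding (RPE) builds translational symmetry into attention. Sabbaghi, Pappas, Hassani and Goel proved that one linear RPE layer, trained with weight decay on short padded sequences, generalizes to full length. We ask whether this survives stacking the layer, and show that it does not. At every depth $L\ge2$, gradient flow ends asymptotically no better than predicting zero, up to a term of the order of the weight decay. For $L\ge3$, fitting the training data forces the test loss to grow at least linearly with the test length. The cause is that padded positions carry hidden states. Once they are masked, weight decay acts as a penalty on attention distance. With a causal mask, every critical point at every depth has a generalization gap that vanishes with the training length, uniformly in the test length. With a padding mask alone, global minimizers generalize. Finally, we show that for infinitesimal weight decay the outcome depends on the zeros of the task, and we find the exact asymptotics of the exponentially small error for generic causal tasks.

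## 1 Introduction

Transformers trained on short inputs often fail on long ones, and the positional encoding is known to matter [PSL22, JdD+23]. Sabbaghi et al. [SPHG24] explain this through symmetry. They pad short inputs to a fixed length and study a translation-equivariant regression task. Absolute positional encoding (APE) learns to output zero at the unseen positions, whereas RPE [SUV18] recovers the task.

Their theorem concerns one layer, while their experiments use six to nine. One might expect depth to be harmless, since a stack of equivariant layers is equivariant. However, padding plays a different role in a deep model. A padded position has input zero, but after one layer its hidden state is nonzero. The next layer can read that state, so training can route information through positions that will hold real tokens at test time.

We ask: *does the guarantee for RPE survive depth, and if not, what restores it?* We write $m$ for the training length and $n$ for the test length. We obtain three findings.

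**(F1) Symmetry does not suffice beyond one layer.** On the task and data format of [SPHG24], two or more RPE layers are asymptotically at least as bad as APE, up to the order of the weight decay. With three or more layers, a run that fits the training data has test loss $\Omega(n/m)$.

**(F2) Masks turn weight decay into a locality penalty.** With a causal mask and fixed weight decay, the root mean square errors in training and testing differ by $\tilde O(m^{-1/2})$. This holds at every critical point, at every fixed depth, and for all $n\ge m$. For global minimizers, it is enough to mask the padding.

**(F3) The zeros of the task govern infinitesimal weight decay.** For minimum-phase tasks, critical points that fit the data generalize however small the weight decay is. For other tasks, some can be exponentially bad. Minimum-norm solutions always generalize, and generically do so exponentially fast in $m$.

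**Related Work.** The closest result is Proposition 5.1 of [SPHG24]. Later comparisons of positional encodings also analyze a single head [SMR26, HCW26]. The first of these reports successful experiments with two causal layers. Guarantees for more than one layer [HYB+25, INL25, HRH26] cover nonlinear models, but they assume an idealized learner or agreement on short inputs, rather than analyzing a weight-decay objective. Extrapolation and short-memory bias under gradient descent have been studied for linear recurrent networks [CBCG22, ESP+21]. To our knowledge, neither the failure in (F1) nor a guarantee at all critical points of a deep RPE model was known.

Several ingredients are borrowed. The bias of deep circular convolutions toward Fourier sparsity is due to [GLSS18]; see also [JRG22], and [DKS21] for Schatten representation costs. The alternative between sparsity and positivity used for two layers is familiar from Beurling's minimal extrapolation [BL20]. Testing weight decay against a symmetry follows [KSG+21], and our estimates for Toeplitz products follow [Wid76]. For $L=2$, the extremal problem in Section 4 goes back to F. Riesz [Rie20]. We study its asymptotics at all depths, including the nonconvex range $L\ge3$.

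## 2 Preliminaries: Stacked Positional Encodings

**Filters.** We identify a real sequence $(u_k)$ with $u(z)=\sum_k u_kz^k$. Integrals are over the unit circle with normalized measure, so $\|u\|^2=\sum_k u_k^2=\int|u|^2$. The norm $\|u\|_\infty$ is the supremum on the circle. We set

$$w_k=1-\frac{|k|}m,\qquad \langle u,v\rangle_m=\sum_{|k|<m}w_ku_kv_k,\qquad D(u)=\sum_k|k|u_k^2,$$

and write $\|\cdot\|_m$ for the seminorm of $\langle\cdot,\cdot\rangle_m$. The quantity $D(u)$ measures how far a filter looks. Let $T_n(u)=(u_{i-j})_{i,j=1}^n$.

**Task description.** For a unit vector $\theta$, the target is $y_i=\sum_k t_k\langle\theta,x_{i-k}\rangle$. Here $t\ne0$ is supported on $|k|\le r$, with $1\le r<m$. The *nearest-neighbor task* of [SPHG24] is $t=\alpha+\beta(z+z^{-1})$. Predicting zero has loss $\|t\|^2$.

Training inputs have $m$ independent standard Gaussian tokens followed by zeros. The training loss $R_m$ is the population squared error, averaged over those $m$ positions. Test inputs have no padding.

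**Linear attention model.** We stack $L\ge2$ factored RPE layers. As in the proof in [SPHG24], the values are aligned with $\theta$ and the relative scores are the parameters:

$$x_i^{(0)}=\langle\theta,x_i\rangle,\qquad x_i^{(\ell)}=\sum_j a_{\ell,i-j}\,x_j^{(\ell-1)},\qquad \hat y_i=x_i^{(L)}.$$

Put $f=a_1\cdots a_L$ and $p=2/L$. With weight decay $\epsilon>0$, the objective is

$$J=R_m+\epsilon\sum_\ell\|a_\ell\|^2.$$

Comparison with $(t,1,\dots,1)$ shows that $\min J\le\epsilon(L-1+\|t\|^2)$.

**No mask.** This is the setting of [SPHG24]. Positions lie on a ring of size $n\ge2m$, every position can be read, and products are taken modulo $z^n-1$. Then

$$R_m=\|f-t\|_m^2,\qquad R_{\rm ring}=\|f-t\|^2,$$

where $R_{\rm ring}$ is the test loss.

**Padding mask.** Only unpadded positions can be read. The loss at length $n$, including $n=m$, is

$$R_n=\tfrac1n\|T_n(a_L)\cdots T_n(a_1)-T_n(t)\|_F^2.$$

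Scores with $|k|\ge m$ are affected only by weight decay, so we set them to zero. We put $R_\infty=\|f-t\|^2$. This is also the test loss on any ring of size greater than $2Lm$.

**Causal mask.** In addition, $a_{\ell,k}=t_k=0$ for $k<0$. Then $R_m=\|f-t\|_m^2$. The nearest-neighbor task becomes causal if its output is delayed by one position.

## 3 Length Generalization for Deep Models

Formal statements and proofs are in Appendix A. The notation $\tilde O$ hides powers of $\log m$ and constants depending on $t$ and $L$.

**Proposition 3.1 (informal).** *Fix any depth $L\ge2$ and let $0<\epsilon\le1$.*

- *(No mask) On the nearest-neighbor task, gradient flow from Gaussian initialization ends with $R_{\rm ring}\ge\|t\|^2-O(\epsilon)-o(1)$ as $n\to\infty$. For $L\ge3$, a small training loss implies $R_{\rm ring}=\Omega(n/m)$.*
- *(Causal mask) Every critical point satisfies $\sqrt{R_n}\le\sqrt{R_m}+\tilde O(\epsilon^{-L/2}m^{-1/2})$ for all $m\le n\le\infty$.*
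- *(Padding mask) Every global minimizer satisfies $R_n\le O(\epsilon)+\tilde O(\epsilon^{-L}/m)$ for all $m\le n\le\infty$.*

### 3.1 Without a Mask

**(N1) Three layers concentrate on a few frequencies.** Training sees only $2m-1$ coefficients of $f$. Weight decay is a concave penalty on its frequency amplitudes, so gradient flow retains at most $4m$ of the $n$ frequencies. Such a filter cannot be localized.

**(N2) Two layers can retain their initial noise.** When the task has a positive frequency response, a nearly correct filter can be among the minimizers. However, training multiplies the random initial spectrum by an approximately smooth function. The resulting fluctuations are as large as the signal, for every initialization scale.

### 3.2 With a Mask

**(M1) Causality forces locality at every critical point.** Multiplying each score at lag $k$ by $\lambda^k$ replaces $f(z)$ with $f(\lambda z)$. Stationarity in this direction gives

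$$\epsilon\sum_\ell D(a_\ell)\le r\|t\|\sqrt{R_m}. \tag{3.1}$$

Thus the range of the task bounds how far the layers look. No explicit distance penalty, such as that of [PSL22], is needed.

**(M2) A padding mask charges for distance.** A score at lag $k$ is used only $m-|k|$ times, so

$$m\|a_\ell\|^2=\|T_m(a_\ell)\|_F^2+D(a_\ell). \tag{3.2}$$

We show that Toeplitz factors nearly attain the optimum over unrestricted matrices, which leaves little room for the last term. Taking $\epsilon=m^{-1/(L+1)}$ gives test loss $\tilde O(m^{-1/(L+1)})$ at all lengths. This includes the two-sided task on which the unmasked model fails.

### 3.3 Extension: Skip Connections and Multiple Heads

Inequality (3.1) also holds for linear causal networks with skip connections, multiple heads and trainable value matrices. Without a mask, skip connections do not rescue the global minimizer: for $L\ge3$ and $t\ne1$, its test loss still grows at least linearly along a sequence of ring sizes. Appendix A.6 proves both claims.

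## 4 Beyond Masks: Zeros of the Task

The bounds above deteriorate as $\epsilon\to0$, which is the regime of [SPHG24]. We now study that regime under the causal mask.

**Definition.** A causal task is *minimum phase* if the polynomial $t$ has no zero in the open unit disc. A *minimum-norm interpolant* minimizes $\sum_\ell\|a_\ell\|^2$ subject to $R_m=0$.

Every limit of global minimizers of $J$ as $\epsilon\to0$ is a minimum-norm interpolant.

**Proposition 4.1 (informal).** *Fix a causal task and any depth $L\ge2$.*

- *(Critical points) If $t$ is minimum phase, every critical point with training loss below a fixed constant has test loss $O(\epsilon)+\tilde O(1/m)$. If $t(0)>0$ and $t$ has a simple zero in the open disc, some critical points have arbitrarily small training loss and exponentially large test loss.*
- *(Minimum norm) Every minimum-norm interpolant has test loss $\tilde O(1/m)$. If $t$ has no zero on the unit circle, the loss is exponentially small, with an explicit leading term.*

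For example, $2+z$ and $1+2z$ have the same range and the same frequency magnitudes. Only the second has the bad critical points of the first part. For $t=1-\rho z$ with $0<\rho<1$, the second part gives

$$R_\infty=\Theta\big(\rho^{2m}m^{-2-2/L}\big).$$

So depth does destroy exact recovery on this task, but error $\delta$ at all test lengths needs only training length $O(\log(1/\delta))$.

## 5 Conclusion

In the linear model, symmetry gives length generalization for one layer. Deeper models also need locality, and weight decay supplies it once the padding is masked.

Our results concern factored linear attention and population loss on the unpadded positions. The arithmetic experiments of [SPHG24] use softmax and also supervise padded outputs, so our negative result does not contradict them. We do not prove that gradient flow always fits the training data. For the padding mask, extending the guarantee beyond global minimizers remains open.

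## References

- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BL20] J. Benedetto, W. Li. Super-resolution by means of Beurling minimal extrapolation. *Appl. Comput. Harmon. Anal.*, 2020.
- [CBCG22] E. Cohen-Karlik et al. On the implicit bias of gradient descent for temporal extrapolation. arXiv:2202.04302.
- [DKS21] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS 2021.
- [Dur70] P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.
- [ESP+21] M. Emami et al. Implicit bias of linear RNNs. arXiv:2101.07833.
- [GLSS18] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. arXiv:1806.00468.
- [HCW26] J. Han, Y. Chai, J. Wang. A positional realizability theory of length generalization in single-head attention. arXiv:2610.41218.
- [HRH26] M. Henry, M. Rizvi-Martel, M. Hahn. Quantitative generalization bounds for multi-layer transformers. arXiv:2610.35715.
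- [HYB+25] X. Huang et al. A formal framework for understanding length generalization in transformers. ICLR 2025.
- [INL25] Z. Izzo, E. Nichani, J. Lee. Quantitative bounds for length generalization in transformers. 2025.
- [JdD+23] S. Jelassi et al. Length generalization in arithmetic transformers. arXiv:2306.15400.
- [JRG22] M. Jagadeesan, I. Razenshteyn, S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. arXiv:2102.12238.
- [KSG+21] D. Kunin et al. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR 2021.
- [LPP+19] J. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- [PSL22] O. Press, N. Smith, M. Lewis. Train short, test long. ICLR 2022.
- [Rie20] F. Riesz. Über Potenzreihen mit vorgeschriebenen Anfangsgliedern. *Acta Math.* 42, 1920.
- [SMR26] S. Singh, A. Mishra, S. Raut. Relative positions generalize, absolute positions memorize. arXiv:2607.18759.
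- [SPHG24] M. Sabbaghi, G. Pappas, H. Hassani, S. Goel. Explicitly encoding structural symmetry is key to length generalization in arithmetic tasks. arXiv:2406.01895.
- [SUV18] P. Shaw, J. Uszkoreit, A. Vaswani. Self-attention with relative position representations. NAACL 2018.
- [Wid76] H. Widom. Asymptotic behavior of block Toeplitz matrices and determinants II. *Adv. Math.*, 1976.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1: No Mask

Since $J$ is a coercive polynomial, gradient flow converges to a critical point by Łojasiewicz's theorem. For almost every initialization, the Hessian at the limit is positive semidefinite. This is the strict-saddle theorem of [LPP+19], applied to the time-one map.

**Proposition (Formal statement of Proposition 3.1, first part).** *Let $t=\alpha+\beta(z+z^{-1})$. Fix $L\ge2$, $m\ge4$ and $\epsilon,\sigma>0$. Initialize all scores independently from $\mathcal N(0,\sigma^2/n)$. As $n\to\infty$, the limit of gradient flow satisfies*

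$$R_{\rm ring}\ge\alpha^2+2\beta^2-2|\alpha|\epsilon-o(1)\quad\text{in probability}. \tag{A.1}$$

*If $L\ge3$, or if $|\alpha|-\epsilon\le2|\beta|\cos\frac{\pi}{m+1}$, then for each $n\ge12m$, almost surely,*

$$R_{\rm ring}\ge\Big(\frac n{4m}-3\Big)\Big(\max(|\alpha|,|\beta|)-\sqrt{2R_m}\Big)_+^2. \tag{A.2}$$

*Proof.* Changing the signs of $t$ and $a_1$, assume $\alpha\ge0$. View filters as functions on the $n$-th roots of unity, and let $\operatorname{avg}$ denote the mean over these points. Let $S=\{z:f(z)\ne0\}$. Constants below may depend on the fixed parameters, but not on $n$ or on time.

**Step 1: sparse filters fail.** Suppose $|S|\le4m$. Then

$$R_{\rm ring}\ge\|t\|^2-\frac{4m}n\|t\|_\infty^2,$$

which gives (A.1). Cauchy–Schwarz gives $f_k^2\le(4m/n)\|f\|^2$, so

$$R_{\rm ring}\ge\|f\|^2-\sum_{|k|\le1}f_k^2\ge\Big(\frac n{4m}-3\Big)\max_{|k|\le1}f_k^2.$$

Since $|f_k-t_k|\le\sqrt{2R_m}$ for $|k|\le1$, we obtain (A.2).

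**Step 2: $L\ge3$.** Consider a critical point with $|S|>4m$. The real functions $\xi$ supported on $S$ with $\xi(\bar z)=\xi(z)$ form a space of dimension greater than $2m$. Hence some nonzero $\xi$ satisfies $(\xi f)_k=0$ for all $|k|<m$.

Along the curve $a_\ell(1+\lambda\xi)^{1/L}$, the training loss is constant. The second derivative of $J$ at $\lambda=0$ is

$$\epsilon p(p-1)\operatorname{avg}\Big(\xi^2\sum_\ell|a_\ell|^2\Big)<0.$$

The point is a strict saddle, so almost surely the limit is covered by Step 1.

**Step 3: critical points for $L=2$.** Put $u=a_1$ and $v=\overline{a_2}$, so $f=u\bar v$. Write $\Pi g=\sum_{|k|<m}w_kg_kz^k$ and $e=\Pi(t-f)$. The flow is

$$\dot u=2(ev-\epsilon u),\qquad \dot v=2(\bar eu-\epsilon v). \tag{A.3}$$

At a critical point, $|e|=\epsilon$ on $S$ and $\bar ef=\epsilon|v|^2$ everywhere.

Suppose $|S|>4m$. The trigonometric polynomial $|e|^2-\epsilon^2$ has degree at most $2m-2$, so it vanishes identically. Hence $e=\pm\epsilon z^j$ and $\pm z^{-j}f\ge0$, with the same sign. It follows that $\pm t_j>0$, that $f_{j+k}=f_{j-k}$, and that $f_k=t_k$ for $|k|<m$, $k\ne j$.

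If $|j|=1$, these relations give $0=f_{3j}=f_{-j}=\beta\ne0$. Therefore $j=0$, and $f\ge0$ has the same coefficients as $\tilde t=t-\epsilon$ for $|k|<m$. Every nonzero real polynomial $g$ of degree less than $m$ then satisfies

$$g^\top T_m(\tilde t)g=\operatorname{avg}(f|g|^2)>0.$$

So $T_m(\tilde t)$ is positive definite, which means $\alpha-\epsilon>2|\beta|\cos\frac\pi{m+1}$. It remains to prove (A.1) in this case.

**Step 4: a reference trajectory.** Put $P=(u+v)/2$ and $Q=(u-v)/2$. Then

$$f=|P|^2-|Q|^2+2i\operatorname{Im}(Q\bar P).$$

Since $\|u\|^2+\|v\|^2=2f_0+4\|Q\|^2$, the objective differs by a constant from

$$\tilde J=\|f-\tilde t\|_m^2+4\epsilon\|Q\|^2.$$

At roots of unity in the upper half-plane, the initial values $P_0(z),Q_0(z)$ are independent circular complex Gaussians of variance $\nu=\sigma^2/2$. The remaining values are their conjugates, except at $z=\pm1$, which contribute negligibly to averages.

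Let $\mathcal E$ be the space of real even trigonometric polynomials of degree less than $m$. On the full circle, define a deterministic path $q_s\in\mathcal E$ by

$$q_0=0,\qquad \dot q_s=4\Pi(\tilde t-\mu_s),\qquad \mu_s=\nu\exp(q_s)-\nu\exp(-q_s-8\epsilon s).$$

Then

$$\frac d{ds}\int\big(\nu\exp(q_s)+\nu\exp(-q_s-8\epsilon s)-\tilde tq_s\big)\le-4\|\tilde t-\mu_s\|_m^2.$$

The convex function $q\mapsto\int(\nu\exp q-\tilde tq)$ tends to infinity on every ray of $\mathcal E$. Indeed, it grows exponentially if $q$ is positive somewhere. Otherwise $-q=|g|^2$ with $\deg g<m$ by the Fejér–Riesz theorem, and $-\int\tilde tq>0$ by positive definiteness. The function is therefore coercive, and

$$\sup_s\|q_s\|_\infty\le C,\qquad \int_0^\infty\|\tilde t-\mu_s\|_m^2\,ds<\infty. \tag{A.4}$$

Define

$$P_s^*=P_0\exp(q_s/2),\qquad Q_s^*=Q_0\exp(-q_s/2-4\epsilon s).$$

This pair solves (A.3) with $e$ replaced by $\epsilon+\Pi(\tilde t-\mu_s)$. Let $f_s^*$ be its end-to-end filter. For $|k|<m$, the $k$-th coefficient of $f_s^*$ has variance $O(1/n)$, and its mean is a Riemann sum for that of $\mu_s$. Thus the defect in (A.3), integrated over a fixed time interval, tends to zero in probability.

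The vector field (A.3) is Lipschitz on balls uniformly in $n$, because $\|\Pi g\|_\infty\le m\operatorname{avg}|g|$. With probability tending to one, both trajectories stay in a fixed ball, by (A.4) and the decrease of $J$. Grönwall's inequality gives, for fixed $s$,

$$\|P_s-P_s^*\|+\|Q_s-Q_s^*\|\to0\quad\text{in probability}. \tag{A.5}$$

**Step 5: the remaining path is short.** By the law of large numbers, with probability tending to one, $\|P_0\|\le C$ and $\|\xi P_0\|^2\ge\frac\nu2\|\xi\|^2$ for all $\xi\in\mathcal E$. By (A.4), there are then $c,\delta_0>0$, independent of $s$, such that

$$\|\xi P\|\ge c\|\xi\|\quad\text{for all }\xi\in\mathcal E,\quad\text{whenever }\|P-P_s^*\|\le\delta_0.$$

At such a point, we can choose $\xi\in\mathcal E$ so that $2\xi|P|^2$ and $\operatorname{Re}f-\tilde t$ have the same coefficients for $|k|<m$, with $\|\xi\|_\infty\le C\tilde J^{1/2}$.

The direction $(\xi P,Q)$ has norm $O(\tilde J^{1/2})$. The derivative of $f$ along it is

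$$2\xi|P|^2+i\operatorname{Im}f-2|Q|^2+2i\xi\operatorname{Im}(Q\bar P).$$

The last two terms have mean modulus $O(\tilde J)$. Hence the derivative of $\tilde J$ is $2\tilde J+O(\tilde J^{3/2})$, and $\|\nabla J\|\ge c\tilde J^{1/2}$ when $\tilde J$ is small.

It follows that the speed of the flow is at most $-C\frac d{ds}\tilde J^{1/2}$ in this neighborhood. A trajectory with $\|P-P_s^*\|\le\delta_0/2$ and sufficiently small $\tilde J$ therefore never leaves it, and has remaining length at most $C\tilde J^{1/2}$.

**Step 6: the noise persists.** Fix a small $\delta>0$. By (A.4), choose $s$ with $\|\tilde t-\mu_s\|_m+\exp(-4\epsilon s)\le\delta$. By (A.5), with probability tending to one, $\tilde J\le C\delta^2$ at time $s$. Step 5 places the limit within $C\delta$ of $(P_s^*,0)$. Thus its filter satisfies

$$\operatorname{avg}|f-X\mu|\le C\delta,\qquad \mu=\nu\exp(q_s),\qquad X=|P_0|^2/\nu.$$

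The variables $X(z)$ in the upper half-plane are independent exponentials with mean and variance one. The function $y\mapsto\min(|y|^2,1/\delta)$ is $2\delta^{-1/2}$-Lipschitz and differs from $|y|^2$ by at most $\delta|y|^4$. The law of large numbers therefore gives

$$\begin{aligned}R_{\rm ring}&\ge\int\mathbb E(X\mu-t)^2-C\sqrt\delta-o(1)\\&=\|\mu-t\|^2+\|\mu\|^2-C\sqrt\delta-o(1).\end{aligned}$$

Finally, $\|\mu-\tilde t\|_m\le C\delta$ implies $\|\mu\|\ge\|\tilde t\|-C\delta$. Since $\delta$ is arbitrary, (A.1) follows. ∎

### A.2 Proof of Proposition 3.1: Causal Mask

We first show that locality controls the generalization gap under either mask.

**Lemma A.1.** *Suppose each $a_\ell$ is supported on $|k|<m$ and satisfies $\|a_\ell\|^2+D(a_\ell)\le B$. Then, for $m\le n\le\infty$,*

$$\big|\sqrt{R_n}-\sqrt{R_m}\big|\le\frac2{\sqrt m}\Big(LB^{L/2}(1+2\log m)^{(L-1)/2}+\sqrt r\,\|t\|\Big). \tag{A.6}$$

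*Proof.* Cauchy–Schwarz with weights $1+|k|$ gives $\|a_\ell\|_\infty\le K:=\sqrt{B(1+2\log m)}$. On $\ell^2(\mathbb Z)$, let $M_a$ be convolution by $a$, and let $E_n$ project onto $\{1,\dots,n\}$. Counting entries gives

$$\|E_nM_a(I-E_n)\|_F^2=\sum_k\min(|k|,n)a_k^2\le D(a). \tag{A.7}$$

In $E_nM_{a_L}E_n\cdots M_{a_1}E_n$, remove all projections except the leftmost, working from right to left. Each removal changes the operator by at most $K^{L-1}\sqrt B$ in Frobenius norm, and the result is $E_nM_f$. Similarly, $E_nM_tE_n$ is within $\sqrt r\|t\|$ of $E_nM_t$.

Since $\|E_nM_{f-t}\|_F^2=nR_\infty$, we get

$$\big|\sqrt{R_n}-\sqrt{R_\infty}\big|\le n^{-1/2}\big(LK^{L-1}\sqrt B+\sqrt r\|t\|\big).$$

Apply this at lengths $m$ and $n$. ∎

**Proposition (Formal statement of Proposition 3.1, second part).** *With a causal mask, every critical point satisfies (3.1), and satisfies (A.6) with*

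$$B=\frac{(r+1)\|t\|\sqrt{R_m}}\epsilon\le\frac{(r+1)\|t\|^2}\epsilon.$$

*Proof.* Put $d=t-f$. Stationarity says that, for every real power series $g$,

$$\Big\langle d,\;g\prod_{j\ne\ell}a_j\Big\rangle_m=\epsilon\langle a_\ell,g\rangle. \tag{A.8}$$

Terms of $g$ of degree at least $m$ contribute to neither side. Taking $g=a_\ell$ gives

$$R_m+\epsilon\|a_\ell\|^2=\langle d,t\rangle_m\le\|t\|\sqrt{R_m}.$$

In particular, $R_m\le\|t\|^2$, and all layers have the same squared norm $N\le\|t\|\sqrt{R_m}/\epsilon$.

Next take $g=za_\ell'$ and sum over $\ell$. The product rule gives $\epsilon\sum_\ell D(a_\ell)=\langle d,zf'\rangle_m$. Substituting $f=t-d$ yields

$$V:=\epsilon\sum_\ell D(a_\ell)+\sum_{k=0}^{m-1}kw_kd_k^2=\langle d,zt'\rangle_m. \tag{A.9}$$

The right side is at most $r\|t\|\sqrt{R_m}$. This proves (3.1), and Lemma A.1 applies. ∎

### A.3 Proof of Proposition 3.1: Padding Mask

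In Sections A.3–A.5, constants depend only on $t$ and $L$. We write $\sigma_i$ for singular values in decreasing order.

**Lemma A.2.** *If $\phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, then*

$$\sum_i\phi\big(\sigma_i(T_m(t))\big)\ge m\int\phi(|t|)-2r\phi(\|t\|_\infty).$$

*Proof.* The circulant of size $Km$ with filter $t$ differs in at most $2rK$ rows from the block diagonal matrix with $K$ copies of $T_m(t)$. Its $(i+2rK)$-th singular value is therefore at most the $i$-th singular value of that matrix. Its singular values are the values of $|t|$ at the $Km$-th roots of unity. Apply $\phi$, sum, divide by $K$, and let $K\to\infty$. ∎

We also use two standard inequalities [Bha97]. The first follows from Horn's product inequality and AM–GM, and the second is Mirsky's:

$$\begin{aligned}\sum_\ell\|A_\ell\|_F^2&\ge L\sum_i\sigma_i(A_L\cdots A_1)^p,\\ \|A-A'\|_F^2&\ge\sum_i\big(\sigma_i(A)-\sigma_i(A')\big)^2.\end{aligned} \tag{A.10}$$

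**Proposition (Formal statement of Proposition 3.1, third part).** *With a padding mask and $0<\epsilon\le1$, every global minimizer satisfies*

$$\sup_{m\le n\le\infty}R_n\le C\Big(\epsilon+\frac{(\log m)^{2L-1}}{\epsilon^Lm}\Big).$$

*Proof.* Let

$$\phi(\lambda)=\min_{x\ge0}\big[(x-\lambda)^2+\epsilon Lx^p\big],$$

and let $x(\lambda)$ be the largest minimizer. Both functions are nondecreasing, $\phi$ is continuous, $x(\lambda)\le\lambda$, and $\phi(\lambda)\le\lambda^2$. By (3.2), (A.10) and Lemma A.2, all parameters satisfy

$$mJ\ge m\int\phi(|t|)-C+\epsilon\sum_\ell D(a_\ell). \tag{A.11}$$

For an upper bound on $\min J$, define functions on the circle by

$$b_1=x(|t|)^{1/L}\frac t{|t|},\qquad b_2=\dots=b_L=x(|t|)^{1/L},\qquad g=\prod_\ell b_\ell.$$

Their Fourier coefficients are real, and $\|g-t\|^2+\epsilon\sum_\ell\|b_\ell\|^2=\int\phi(|t|)$.

The function $|t|$ is piecewise monotone, and $t/|t|$ has bounded variation. So the $b_\ell$ and their partial products have supremum and total variation at most $C$, uniformly in $\epsilon$. Their coefficients are $O(1/|k|)$, and the sum in (A.7) is $O(\log m)$ for $n=m$. For two such functions $b,\tilde b$,

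$$T_m(b)T_m(\tilde b)-T_m(b\tilde b)=-E_mM_b(I-E_m)\cdot(I-E_m)M_{\tilde b}E_m$$

therefore has trace norm $O(\log m)$.

By induction, $\Delta=T_m(b_L)\cdots T_m(b_1)-T_m(g)$ has trace norm $O(\log m)$ and operator norm $O(1)$. Duality between these norms gives

$$\|T_m(g-t)+\Delta\|_F^2\le m\|g-t\|^2+C\log m.$$

Truncating $b_\ell$ to $|k|<m$ preserves $T_m(b_\ell)$ and does not increase its norm. Hence $m\min J\le m\int\phi(|t|)+C\log m$.

By (A.11), a minimizer has $\sum_\ell D(a_\ell)\le C\log m/\epsilon$. It also has $J\le C\epsilon$. Apply Lemma A.1 with $B=C\log m/\epsilon$. ∎

### A.4 Proof of Proposition 4.1: Critical Points

**Proposition (Formal statement of Proposition 4.1, first part).**

*(a) If $t$ is minimum phase, there are $c,C>0$ such that, for all $m\ge C$ and $\epsilon>0$, every critical point with $R_m\le c$ satisfies*

$$\sup_{m\le n\le\infty}R_n\le C\Big(\epsilon+\frac{(\log m)^{L-1}}m\Big).$$

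*(b) If $t(0)>0$ and $t$ has a simple zero $\zeta$ with $|\zeta|<1$, there are critical points, indexed by $m$ and $\epsilon$, such that*

$$\lim_{\epsilon\to0}R_m=0,\qquad \limsup_{m\to\infty}\Big(\lim_{\epsilon\to0}R_\infty\Big)^{1/m}\ge|\zeta|^{-2L}.$$

*Proof of (a).* Keep $d,N,V$ from Section A.2, and assume $m\ge4r$. Let $d^{[j]}$ be the truncation of $d$ to degrees less than $j$. For bounded analytic $\psi$ with real coefficients, causality gives

$$\langle d,d\psi\rangle_m=\frac1m\sum_{j=1}^m\langle d^{[j]},d^{[j]}\psi\rangle.$$

Adding (A.8) with $\ell=1$ and $g=a_1\psi$, we obtain

$$\langle d,t\psi\rangle_m=\int\psi W,\qquad W=\epsilon|a_1|^2+\frac1m\sum_{j=1}^m|d^{[j]}|^2. \tag{A.12}$$

Here $W\ge0$ and $\int W=\epsilon N+R_m$.

Every zero $\zeta_j$ of $t$ has modulus at least one. In the disc we therefore have

$$\operatorname{Re}\frac{zt'}t=\sum_j\operatorname{Re}\frac z{z-\zeta_j}\le\frac r2.$$

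Use $\psi(z)=(zt'/t)(\rho z)$ in (A.12) and let $\rho\uparrow1$. Only finitely many coefficients enter, so (A.9) gives

$$V\le\frac r2(\epsilon N+R_m). \tag{A.13}$$

We claim that $R_m\le\epsilon N$ if $c$ is small. Otherwise $R_m>0$ and $V\le rR_m$, so the lags $k>2r$ contribute at most half of $R_m$. Some $k\le2r$ then satisfies

$$|w_kd_k|\ge2\kappa\sqrt{R_m},\qquad \kappa=\frac1{4\sqrt{2r+1}}.$$

The polynomial $t$ is outer, so its polynomial multiples are dense in $H^2$ by Beurling's theorem [Dur70]. Fix a real polynomial $q$ with $\|1-tq\|\le\kappa$. By (A.12),

$$|w_kd_k|\le\kappa\sqrt{R_m}+|\langle d,tqz^k\rangle_m|\le\kappa\sqrt{R_m}+2\|q\|_\infty R_m.$$

Thus $\sqrt{R_m}\ge\kappa/(2\|q\|_\infty)$, which a small $c$ excludes. The claim and (A.13) give $\sum_\ell D(a_\ell)\le rN$.

It remains to bound $N$ for large $m$. Suppose that $m,N\to\infty$ along a sequence of these critical points. The filters $a_\ell/\sqrt N$ lie in $\{u:\|u\|=1,\ D(u)\le r\}$, which is compact in $\ell^2$. Along a subsequence, they converge to nonzero power series $u_\ell$.

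For fixed $k$, the bound $R_m\le c$ keeps $f_k$ bounded, so $N^{-L/2}f_k\to0$. Hence $u_1\cdots u_L=0$, which is impossible for nonzero power series. Therefore $N\le C$ and $R_m\le C\epsilon$. Lemma A.1 with $B=C$ finishes the proof.

*Proof of (b).* The Taylor series of the branch of $t^{1/L}$ that is positive at zero has radius of convergence at most $|\zeta|$. Its truncation $g_m$ to degrees less than $m$ therefore satisfies $\limsup_m\|g_m\|^{1/m}\ge1/|\zeta|$.

Minimize $J(a,\dots,a)$ over $a$. The $L$ partial gradients of $J$ are equal and sum to zero, so this is a critical point. It has $J\le\epsilon L\|g_m\|^2$. As $\epsilon\to0$, the parameters remain bounded and $R_m\to0$.

Every limit satisfies $a^L\equiv t\pmod{z^m}$, which determines $a$ from its constant term. Hence $a^L=g_m^L$. By Jensen's inequality,

$$\lim_{\epsilon\to0}R_\infty=\|g_m^L\|^2-\|t\|^2\ge\|g_m\|^{2L}-\|t\|^2.\qquad∎$$

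The critical points in (b) may be saddles. They show that a bound covering all critical points must depend on $\epsilon$ for these tasks.

### A.5 Proof of Proposition 4.1: Minimum Norm

Suppose that $t=c_0\prod_j(z-\zeta_j)$ has no zero on the circle. Put $\rho_*=\max_j\min(|\zeta_j|,|\zeta_j|^{-1})<1$, with $\rho_*=0$ for constant $t$. Define

$$\tau(z)=\Big(|c_0|\prod_{|\zeta_j|<1}(1-\bar\zeta_jz)\prod_{|\zeta_j|>1}|\zeta_j|(1-z/\zeta_j)\Big)^{1/L},\qquad \tau(0)>0.$$

This function has real coefficients and is analytic and zero-free for $|z|<1/\rho_*$. On the circle, $|\tau|^L=|t|$. Set

$$b=t/\tau^{L-1},\qquad \gamma_m=\sum_{k\ge0}b_{m+k}z^k.$$

**Proposition (Formal statement of Proposition 4.1, second part).** *For every causal task, all minimum-norm interpolants satisfy*

$$\sup_nR_n=R_\infty\le\frac{C(\log m)^{L-1}}m.$$

*If $t$ has no zero on the circle, then as $m\to\infty$,*

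$$R_\infty=(1+o(1))\,L^2\|\tau^{L-1}\gamma_m\|^2.$$

*In particular, $R_\infty=O(\rho^{2m})$ for each fixed $\rho>\rho_*$.*

*Proof.* **Step 1: an extremal problem.** Let $F\equiv t\pmod{z^m}$ be bounded and analytic in the disc, with real coefficients. Inner–outer factorization [Dur70] gives $F=\Theta G^L$, where $G$ is outer, $|\Theta|=1$ almost everywhere on the circle, and both have real coefficients. The truncations of $\Theta G,G,\dots,G$ form an interpolant. By AM–GM and minimality,

$$L\int|f|^p\le\sum_\ell\|a_\ell\|^2\le L\int|F|^p. \tag{A.14}$$

Take $F=t$. Since $\prod_\ell T_m(a_\ell)=T_m(t)$, equations (3.2) and (A.10), with Lemma A.2 for $\phi(\lambda)=L\lambda^p$, give

$$\sum_\ell D(a_\ell)\le2rL\|t\|_\infty^p.$$

Lemma A.1 proves the bound on $R_\infty$. Also $R_n=\|f-t\|_n^2$ increases to $R_\infty$.

From now on, $t$ has no zero on the circle. Write $f=t+z^mh$. Then

$$R_\infty=\|h\|^2=\|f\|^2-\|t\|^2.$$

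The bound (A.14) gives $\|f\|_\infty+\|h\|_\infty\le Cm^{L/2}$.

**Step 2: $\|h\|_\infty\to0$.** Let $W(z)=\tau(z)\tau(1/z)$, which equals $|t|^p$ on the circle. On $\rho_*<|z|<1/\rho_*$, define

$$H(z)=-\operatorname{Re}\int_1^zW(\zeta)\frac{d\zeta}\zeta.$$

The period of this path integral is imaginary, so $H$ is a single-valued harmonic function. On the unit circle it vanishes and has radial derivative $-W<0$. Fix $\rho\in(\rho_*,1)$ such that $H\ge0$ on $\rho\le|z|\le1$.

Put $u=\log|f/t|$. On $|z|=\rho$, both $u$ and its gradient are $O(m^C\rho^m)$. Apply Green's identity on the annulus to $H$ and the smooth subharmonic function $u_\delta=\frac12\log(|f/t|^2+\delta)$. The area integral of $H\Delta u_\delta$ is nonnegative, and the outer boundary contributes $2\pi\int Wu_\delta$. Letting $\delta\downarrow0$ gives

$$\int Wu\ge-Cm^C\rho^m.$$

Now use (A.14) and the inequality $e^{2y}-1\ge(e^y-1)^2+2y$, with $y=u/L$:

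$$0\ge\int\big(|f|^p-|t|^p\big)\ge\big\||f|^{1/L}-|t|^{1/L}\big\|^2+\frac2L\int Wu.$$

Together with the polynomial bound on $\|f\|_\infty$, this yields

$$\|h\|^2=\int\big(|f|^2-|t|^2\big)\le Cm^C\rho^{m/2}.$$

Since $\deg h<Lm$, we have $\|h\|_\infty\le\sqrt{Lm}\,\|h\|\to0$.

**Step 3: the leading term.** Let $\tilde h$ be any function with real coefficients that is analytic near the closed disc and has $\|\tilde h\|_\infty=o(1)$. On the annulus, put

$$x=z^m\tilde h/t,\qquad \eta=(1+x)^{1/L}-1=x/L+O(|x|^2).$$

Both functions are analytic there, and

$$\int\big(|t+z^m\tilde h|^p-|t|^p\big)=\int W\big(2\operatorname{Re}\eta+|\eta|^2\big).$$

Moving the contour to $|z|=\rho$ shows that $\int W(\eta-x/L)=O(\rho^{2m}\|\tilde h\|^2)$.

Let $g=\tilde h/(L\tau^{L-1})$, whose norm is comparable to that of $\tilde h$. On the circle, $Wx/L=\bar bz^mg$ and $W|x/L|^2=|g|^2$. Consequently,

$$\int\big(|t+z^m\tilde h|^p-|t|^p\big)=\|g+\gamma_m\|^2-\|\gamma_m\|^2+o(\|g\|^2).$$

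This expansion applies to $\tilde h=h$ by Step 2. It also applies to $\tilde h=-L\tau^{L-1}\gamma_m$, since the coefficients of $b$ decay exponentially. Comparing the two by (A.14), the function $g$ belonging to $h$ satisfies

$$\|g+\gamma_m\|^2\le o(1)\big(\|g\|^2+\|\gamma_m\|^2\big).$$

Thus $\|g+\gamma_m\|\le o(1)\|\gamma_m\|$. Multiplying by $L\tau^{L-1}$, whose modulus is bounded above and below, proves the formula. Cauchy's estimates for $b$ give the exponential bound. ∎

For $t=1-\rho z$, we have $b=\tau=(1-\rho z)^{1/L}$, and $|b_k|=\Theta(\rho^kk^{-1-1/L})$. This gives the example in Section 4.

### A.6 Proofs for Section 3.3

**Causal networks.** With skip connections, value matrices and several heads, the end-to-end filter is a vector-valued polynomial $f=F(a_1,\dots,a_H)$ in the head filters. Its coefficients depend on the other weights but not on $z$, and its target is $t\theta^\top$. The chain rule gives $\sum_j(\partial_jF)\,za_j'=zf'$. Stationarity in the scores therefore gives (A.9), summed over heads and coordinates, and hence (3.1).

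**Proposition.** *Without a mask, let $f=\prod_\ell(1+a_\ell)$. Fix $L\ge3$, $t\ne1$, $m$ and $\epsilon$. There is $c>0$ such that, for all large multiples $n$ of $2m$, every global minimizer has $R_{\rm ring}\ge cn$.*

*Proof.* Let $g$ be the $2m$-periodic extension of the coefficients of $t-1$ on $-m<k\le m$. As a function on the $n$-th roots of unity, $g$ is supported on at most $2m$ points and is $O(n)$ there. Factor $1+g$ pointwise into $L$ factors of equal modulus, with the phase in the first. This gives $R_m=0$ and $J=O(n^{p-1})$.

A minimizer therefore has $R_m+\sum_\ell\|a_\ell\|^2=O(n^{p-1})=o(1)$. Since $t\ne1$, it also has $\operatorname{avg}|f-1|\ge c$.

Let $U=\{z:\max_\ell|a_\ell(z)|>1\}$. The complement of $U$ contributes $O(\sum_\ell\|a_\ell\|)=o(1)$ to this average. On $U$, we have $|f-1|^p\le4\sum_\ell|a_\ell|^2$. Hölder's inequality gives

$$c\le\big(\operatorname{avg}(1_U|f-1|)\big)^{2-p}\le Cn^{p-1}\|f-1\|^{2(1-p)}.$$

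Since $p<1$, it follows that $\|f-1\|^2\ge cn$, and so $R_{\rm ring}\ge cn$ after decreasing $c$. ∎
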